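# Gaussian Variational Inference Is NP-Hard for Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian variational inference (GVI) on a log-concave target is a convex problem, and the target itself can be sampled in polynomial time. We show that GVI is nevertheless NP-hard. For the Poisson log-linear model with $d$ binary factors and a Gaussian prior, the threshold is sharp. If the prior covariance has operator norm at most one, GVI is solvable in polynomial time. Under any larger bound, even an excess KL divergence of $cd$ is NP-hard to achieve. For general explicit targets with condition number $\kappa=2^d$, the best excess KL achievable in polynomial time is $\Theta(d\log d)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our algorithm also settles when pointwise access permits acceleration. For $\log\kappa\ll d\le\kappa^{o(1)}$, the query complexity of reaching $\delta$ nats per coordinate is $\kappa^{e^{-2\delta}+o(1)}$. The accelerated rate $\sqrt\kappa$ therefore costs exactly half a bit per coordinate.

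## 1 Introduction

Variational inference is usually chosen over sampling because optimization is expected to be cheaper than integration. The supporting theory is most complete for Gaussian variational inference (GVI) on strongly log-concave, log-smooth targets. The objective is convex in the mean and a covariance factor [4, 6], and stochastic gradient methods converge at a cost polynomial in the dimension $d$ and the condition number $\kappa$.

Sampling has a stronger guarantee. Such a target can be sampled, and its normalizing constant estimated, in time polynomial in $d$ and $\log\kappa$ [20]. Park, Jang and Chen [22] showed that GVI behaves differently under oracle access. It admits the accelerated rate $\sqrt\kappa$ when Gaussian expectations are exact, but it needs $\kappa^{1-o(1)}$ pointwise queries to reach a small constant accuracy.

Their lower bound leaves two ways around the barrier. First, it hides a direction inside an oracle, whereas a statistical model is given explicitly and can be inspected. Second, it demands constant total error, whereas KL divergence naturally grows with $d$. We show that explicit access does not make GVI tractable, and we determine exactly how much a larger tolerance helps under pointwise access.

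We prove three results:

- **The exact price of acceleration.** An excess KL of $\delta d+1$ is achievable at cost $\kappa^{e^{-2\delta}}\operatorname{poly}(d,\log\kappa)$ (Theorem 2.1). For every $\delta>0$, no algorithm with pointwise access has a smaller exponent (Theorem 2.2).

- **A computational lower bound.** For explicit targets with $\kappa=2^d$, excess KL $\frac12d\log d$ is achievable in polynomial time, while $(\frac14-\eta)d\log d$ is NP-hard (Theorem 3.1).

- **A sharp threshold in a standard model.** For the Poisson independence model of a contingency table, GVI passes from polynomial time to NP-hardness when the norm of the prior covariance exceeds one (Theorem 4.1). The hard posteriors can be sampled exactly with $1+o(1)$ Gaussian draws on average.

All three results come from the sensitivity of reverse KL to regions where the target is extremely small. They concern the variational objective, and not Gaussian approximation in weaker metrics such as total variation.

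### 1.1 Related work

Convergence guarantees for GVI are available in Bures–Wasserstein, Euclidean and Fisher–Rao geometry [5, 14, 17, 18]. Kim et al. [14] obtain $\widetilde O(d\kappa/\varepsilon+\kappa^{3/2}\sqrt{d/\varepsilon}+\kappa^2)$ iterations for squared Wasserstein accuracy $\varepsilon$. Lai and Chen [17] obtain bounds polynomial in an affine-invariant condition number. Under curvature assumptions alone, these bounds are at least linear in $\kappa$ in the worst case, at every tolerance. We know of no earlier computational hardness result for GVI on log-concave targets.

Our query lower bound uses the hidden-cap potentials of [22] with a new volume argument. Related lower bounds and hardness results are known for radii of convex bodies [3, 10]. Our algorithm minimizes a fixed-sample objective, as in [9], and then shrinks the covariance. Trading scale for sample size in this way follows Nemirovski and Shapiro's treatment of chance constraints [21].

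Section 3 encodes NP witnesses in a list-decodable code, an idea used by Kumar and Sivakumar [15], and applies the decoder of Guruswami and Sudan [12].

Section 4 builds on the spectral threshold for Ising models. Its algorithmic side is due to Eldan, Koehler and Zeitouni [7]. Hardness was conjectured by Kunisky [16] and proved by Galanis, Kalavasis and Kandiros [8], whose Curie–Weiss block construction we borrow. Their theorem implies that our objective is hard to evaluate. Showing that it is hard to optimize within $cd$ needs a further step, inspired by the masking used in private circuits [13].

### 1.2 Problem setup

Let $\pi\propto e^{-V}$ on $\mathbb R^d$ and $\xi\sim\mathcal N(0,I_d)$. We identify $q=\mathcal N(m,A^2)$ with $\theta=(m,A)$, where $A$ is symmetric positive definite, and set
$$
F(\theta):=\mathbb E\,V(m+A\xi)-\log\det A,\qquad F^\star:=\inf_\theta F(\theta).
$$
The *gap* $F(q)-F^\star$ equals $\mathrm{KL}(q\|\pi)$ minus its infimum over Gaussians. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. Logarithms are natural.

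For $\kappa\ge2$, let $\mathcal V_d(\kappa)$ be the class of $1$-strongly convex potentials with $\kappa$-Lipschitz gradient, normalized by $V(0)=0$ and $\nabla V(0)=0$. Define
$$
D:=\{(m,A):\|m\|^2\le2d,\ \kappa^{-1/2}I\preceq A\preceq I\},\qquad F_0:=\tfrac d2(1+\log\kappa).
$$

**Lemma 1.1.** *For $V\in\mathcal V_d(\kappa)$, the minimizer $\theta_\star$ lies in $D$, and $F^\star\le F(0,\kappa^{-1/2}I)\le F_0$.*

For a closed convex set $K\ni0$, the function $e_K:=\frac12\operatorname{dist}(\cdot,K)^2$ is convex with $1$-Lipschitz gradient. Hence
$$
V_K(x):=\tfrac12\|x\|^2+(\kappa-1)e_K(x)
$$
belongs to $\mathcal V_d(\kappa)$. Two of our lower bounds use the following estimates.

**Lemma 1.2.** *Let $V=V_K$, $\sigma>0$ and $u\ge0$.*

*(a) If $K$ is the centered ball of radius $\sigma(\sqrt d+u)$ and $\sigma\le1$, then $F^\star\le\frac12\sigma^2d-d\log\sigma+\kappa e^{-u^2/2}$.*

*(b) If a unit vector $v$ satisfies $K\subseteq\{x:v^\top x\le\sigma u\}$, $v^\top m\ge0$ and $\|Av\|\ge\sigma$, then $F(m,A)\ge\frac{\kappa-1}2\sigma^2\bar\Phi(u+1)$.*

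Both lemmas are proved in Appendix A.

**Access model and cost.** A query returns $V(x)$ and $\nabla V(x)$. As in [22], an algorithm has *accuracy* $\varepsilon$ if its expected gap is at most $\varepsilon$ on every instance. A family of potentials indexed by strings is *explicit* if $V(x)$ and $\nabla V(x)$ can be computed to $k$ bits in time polynomial in $d$, $k$, and the lengths of the string and of $x$. Algorithms for explicit families receive the string. We describe algorithms in exact arithmetic and omit the usual rounding [11]. All reductions produce rational data.

## 2 Acceleration with a per-coordinate tolerance

For $\theta\in D$, define
$$
f_\theta(z):=\tfrac12\bigl[V(m+Az)+V(m-Az)\bigr].
$$
This function is nonnegative, convex in $\theta$, and convex and even in $z$.

> **Algorithm 1: Fit and shrink**
>
> **Input:** tolerances $\delta\ge0$ and $\varepsilon\in(0,1]$, sample size $n$.
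> 1. Draw independent $\xi_1,\dots,\xi_n\sim\mathcal N(0,I_d)$.
> 2. Use the ellipsoid method to find an $\varepsilon$-minimizer $\hat\theta=(\hat m,\hat A)$ of $\hat F(\theta):=\frac1n\sum_if_\theta(\xi_i)-\log\det A$ over $D$.
> 3. If $\hat F(\hat\theta)\le F_0$, return $(\hat m,e^{-\delta}\hat A)$. Otherwise return $(0,\kappa^{-1/2}I)$.

**Theorem 2.1.** *For a suitable $n$, Algorithm 1 has accuracy $\delta d+4\varepsilon$ on $\mathcal V_d(\kappa)$. It uses at most*
$$
\kappa^{e^{-2\delta}}\operatorname{poly}(d,\log\kappa,1/\varepsilon)
$$
*queries and arithmetic operations, where the polynomial does not depend on $\delta$.*

A sample of size $n$ can miss a region of probability about $1/n$ on which the potential is of order $\kappa$. That region is the complement of a convex set, so shrinking by $e^{-\delta}$ lowers its probability to about $n^{-e^{2\delta}}$. The shrinkage loses $\delta d$ in entropy. The next theorem shows that this exchange is optimal.

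**Theorem 2.2.** *Fix $\delta>0$, and let $\kappa\to\infty$ with $d/\log\kappa\to\infty$ and $d=\kappa^{o(1)}$. The least number of queries with which a randomized algorithm can have accuracy $\delta d$ on $\mathcal V_d(\kappa)$ is*
$$
\kappa^{e^{-2\delta}+o(1)}.
$$
*The lower bound holds for $C^\infty$ potentials, even if each query returns derivatives of every order.*

For the lower bound, we compare a ball with the same ball minus a hidden cap. An algorithm that cannot locate the cap must shrink its output in most directions. It then loses too much entropy when no cap is present. Appendix B contains both proofs.

**Interpretation.** As $\delta\downarrow0$, we recover the exponent one of [22]. The exponent is at most $\frac12$ exactly when $\delta\ge\frac12\log2$, which is half a bit per coordinate. No assumption on Hessian variation is needed.

## 3 A computational lower bound for GVI

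Theorem 2.1 gives polynomial running time once $e^{2\delta}$ is of order $\log\kappa$. We now show that inspecting the target cannot improve the resulting accuracy by more than a constant factor.

**Theorem 3.1.** *(i) Every explicit family in $\mathcal V_d(2^d)$, $d\ge8$, admits a polynomial-time randomized algorithm with accuracy $\frac12d\log d$.*

*(ii) For every $\eta\in(0,\frac14)$, there is an explicit family in $\mathcal V_d(2^d)$ on which no polynomial-time randomized algorithm has accuracy $(\frac14-\eta)d\log d$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

All of these targets can be sampled in polynomial time [20]. Part (i) is Theorem 2.1 with $\delta=\frac12\log d-1$ and $\varepsilon=1$. For part (ii), we replace the hidden direction by a satisfying assignment.

**Targets indexed by formulas.** Let $\varphi$ be a Boolean formula of length at most $n$ in $n$ variables. Let $Q$ be the least power of two with $Q\ge n^{1/\eta}$. Set $d=Q^2$ and $\kappa=2^d$, and index coordinates by $\mathbb F_Q\times\mathbb F_Q$. Define
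$$
\mathcal P_\varphi:=\Bigl\{c+\sum_{l=1}^nw_lY^l:\ c\in\mathbb F_Q,\ w\in\{0,1\}^n\text{ satisfies }\varphi\Bigr\}\subseteq\mathbb F_Q[Y],
$$
$$
K_\varphi:=\Bigl\{x\in\mathbb R^d:\ \|x\|\le1,\ \sum_{i\in\mathbb F_Q}|x_{i,g(i)}|\le3n\ \text{ for all }g\in\mathcal P_\varphi\Bigr\}.
$$

**Evaluating the potential.** Deciding whether $\mathcal P_\varphi$ is empty is NP-hard. However, a point of the unit ball that violates a constraint carries enough information to recover the corresponding assignment. Appendix C uses this to prove the following lemma.

**Lemma 3.2.** *The family $\{V_{K_\varphi}\}$ is explicit.*

**Proof of Theorem 3.1(ii).** Run an algorithm with accuracy $(\frac14-\eta)d\log d$ on $V_{K_\varphi}$, and let $(m,A)$ be its output. Put $\sigma_0:=3nd^{-3/4}$, and test whether $\det A\ge\sigma_0^d$. We take $n$ large throughout.

Suppose $\varphi$ is unsatisfiable, so that $K_\varphi$ is the unit ball. Lemma 1.2(a), with $\sigma=1/(3\sqrt d)$ and $u=2\sqrt d$, gives $F^\star\le1+d\log(3\sqrt d)$. By Markov's inequality, the gap is at most $\frac{1-3\eta}4d\log d$ with probability at least $\eta$. On that event, $-\log\det A\le F(m,A)$ gives
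$$
(\det A)^{1/d}\ge\frac1{3e}\,d^{-3/4+3\eta/4}\ge\sigma_0,
$$
because $n\le d^{\eta/2}$. Thus the test passes with probability at least $\eta$.

Suppose $w$ satisfies $\varphi$, and let $g=\sum_lw_lY^l$. The graphs of the polynomials $g+c$ partition the coordinates. As $c$ ranges over $\mathbb F_Q$ and $\chi$ over the rows of a $Q\times Q$ Hadamard matrix, the vectors
$$
v_{c,\chi}:=Q^{-1/2}\sum_{i\in\mathbb F_Q}\chi_i\,e_{i,g(i)+c}
$$
therefore form an orthonormal basis. On $K_\varphi$, each satisfies $|v_{c,\chi}^\top x|\le3n/\sqrt Q=\sigma_0\sqrt d$.

If the test passes, Hadamard's determinant inequality gives a basis vector $v$ with $\|Av\|\ge\sigma_0$. After changing its sign if necessary, $v^\top m\ge0$. Lemma 1.2(b) then yields
$$
F(m,A)\ge\tfrac12(2^d-1)\,\sigma_0^2\,\bar\Phi(\sqrt d+1)=e^{(\log2-1/2-o(1))d}\ge e^{d/6}.
$$
Since $F^\star\le F_0\le d^2$, Markov's inequality shows that the test passes with probability $o(1)$.

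Repeating the test $O(1/\eta)$ times decides satisfiability with bounded error. ∎

## 4 A sharp threshold for Poisson log-linear posteriors

Hardness also occurs in a textbook model. Consider a contingency table with $d$ binary factors and cells $s\in\{\pm1\}^d$. The Poisson independence model [2], with offset $\lambda$ and a Gaussian prior on the main effects, is
$$
x\sim\mathcal N(0,S),\qquad y_s\mid x\sim\operatorname{Poisson}\bigl(2^{-d}e^{s^\top x-\lambda}\bigr)\quad\text{independently}.
$$
The data enter only through $b:=\sum_sy_ss$. The posterior potential is
$$
V(x)=\tfrac12x^\top S^{-1}x-b^\top x+\Lambda(x),\qquad \Lambda(x):=e^{-\lambda}\prod_{i=1}^d\cosh x_i.
$$
It is strongly convex and costs $O(d^2)$ operations to evaluate, although its Hessian is unbounded. An instance is the triple $(S,b,\lambda)$, so the $2^d$ cells are not listed. We measure its magnitude by
$$
W:=\max\{d,\ \|S^{-1}\|_{\rm op},\ \|b\|,\ |\lambda|,\ e^{-\lambda}\}.
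$$

**Theorem 4.1.** *Fix $\gamma>0$, and consider the instances with $S\preceq\gamma I$.*

*(i) If $\gamma\le1$, a randomized algorithm has accuracy $\varepsilon$ in time $\operatorname{poly}(W,1/\varepsilon)$.*

*(ii) If $\gamma>1$, there is $c>0$ such that it is NP-hard to distinguish*
$$
\inf_{q\text{ Gaussian}}\mathrm{KL}(q\|\pi)\le e^{-cd}\qquad\text{from}\qquad\inf_{q\text{ Gaussian}}\mathrm{KL}(q\|\pi)\ge cd.
$$
*Moreover, no polynomial-time randomized algorithm has accuracy $cd$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Both claims hold for instances with $b=0$, $S\succeq cI$ and $W=O(d)$ on which rejection sampling from the prior accepts with probability $1-e^{-\Omega(d)}$.*

### 4.1 The objective as an Ising partition function

Write $q=\mathcal N(m,\Sigma)$ and $p:=\mathcal N(Sb,S)$. The Gaussian moment generating function gives the Hubbard–Stratonovich identity
$$
\mathbb E_q\Lambda=e^{-\lambda}Z(m,\Sigma),\qquad Z(m,\Sigma):=2^{-d}\sum_{s}\exp\bigl(m^\top s+\tfrac12s^\top\Sigma s\bigr).
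$$
Since $\pi\propto p\,e^{-\Lambda}$,
$$
\mathrm{KL}(q\|\pi)=\mathcal F(q)+\log\mathbb E_pe^{-\Lambda},\qquad \mathcal F(q):=\mathrm{KL}(q\|p)+e^{-\lambda}Z(m,\Sigma).\tag{1}
$$
The variational covariance is therefore the interaction matrix of an Ising model. The optimal covariance is at most $S$, so for $\gamma\le1$ it suffices to search among Ising models that mix rapidly. Appendix D.1 proves part (i) in this way.

### 4.2 Hardness above the threshold

A few dominant configurations $s$ do not suffice for part (ii). A rank-one change of $\Sigma$ suppresses one such configuration at constant cost in KL divergence. We need dominant configurations that spread over a constant fraction of all directions.

We start from a result of Berman and Karpinski [1]. There is $\rho_0>0$ with the following property. Given a graph on $n$ vertices with maximum degree three and an integer $u\ge0$, it is NP-hard to distinguish $\mathrm{MC}\le u$ from $\mathrm{MC}\ge u+\rho_0n$, where $\mathrm{MC}$ is the size of a maximum cut. Let $\mathcal E$ be the edge set. We may assume $u\le|\mathcal E|$.

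**Lemma 4.2.** *From such a graph, one can construct in polynomial time a symmetric integer matrix $J$ of order $N\in[2n,8n]$, with zero diagonal and $\|J\|_{\rm op}\le12$, such that $h(\omega):=\frac12\omega^\top J\omega$ satisfies*
$$
\max_{\omega\in\{\pm1\}^N}h(\omega)=4(|\mathcal E|+\mathrm{MC}).
$$
*Moreover, some distribution on the maximizers has $\mathbb E\omega=0$ and at most $24$ nonzero entries in each row of $\mathbb E\,\omega\omega^\top$.*

Replacing each coordinate of $\omega$ by a Curie–Weiss block gives the required posteriors.

**Proposition 4.3.** *Fix $\gamma>1$. There are constants $\eta,\Delta,c_1>0$ such that, for large $n$, one can construct in polynomial time an instance with $b=0$, $d=\Theta(n)$, $W=O(d)$ and $\eta I\preceq S\preceq\gamma I$ that has the following properties.*

*(a) We have $\inf_q\mathcal F(q)=O(d)$ and $\mathbb E_pe^{-\Lambda}=1-e^{-\Omega(d)}$.*

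*(b) If $\mathrm{MC}\le u$, then $\mathcal F(p)\le e^{-\Delta d}$.*

*(c) If $\mathrm{MC}\ge u+\rho_0n$, then every Gaussian $q$ with $\mathrm{KL}(q\|p)\le c_1d$ has $\mathcal F(q)\ge e^{\Delta d}$.*

Both statements are proved in Appendix D.2.

**Proof of Theorem 4.1(ii).** Take $c=\min\{\eta,\Delta,c_1/6\}$ and $d$ large. By (1) and Proposition 4.3, the optimal KL divergence is at most $e^{-\Delta d}$ in case (b) and at least $c_1d-1$ in case (c). This proves the first claim.

An algorithm with accuracy $cd$ returns, with probability at least $2/3$, a Gaussian $q$ with gap at most $c_1d/2$. In case (b), this gives $\mathrm{KL}(q\|p)\le\mathcal F(q)\le1+c_1d/2$. In case (c), it gives $\mathcal F(q)=O(d)<e^{\Delta d}$, and hence $\mathrm{KL}(q\|p)>c_1d$. The divergence between two Gaussians has a closed form, so the output distinguishes the two cases.

Finally, drawing $x\sim p$ and accepting with probability $e^{-\Lambda(x)}$ samples $\pi$ exactly. Its acceptance probability is given by (a). ∎

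## 5 Conclusion

Log-concavity guarantees polynomial-time sampling, but it does not guarantee polynomial-time GVI unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The obstruction found in [22] persists for explicit models and for errors proportional to the dimension. Under pointwise access, shrinking the covariance is an optimal response to it.

Two quantitative questions remain open. The constants $\frac14$ and $\frac12$ in Theorem 3.1 do not match. Also, our reductions exclude running times polynomial in $d$ and $\log\kappa$, but they do not determine the best power of $\kappa$ for explicit targets.

## Appendix A. Proofs for Section 1

**Proof of Lemma 1.1.** Let $X=m_\star+A_\star\xi$. The standard stationarity conditions [18] are
$$
\mathbb E\nabla V(X)=0,\qquad\mathbb E\nabla^2V(X)=A_\star^{-2},
$$
where the Hessian exists almost everywhere. The second gives $\kappa^{-1/2}I\preceq A_\star\preceq I$. Convexity and Gaussian integration by parts give
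$$
\tfrac12\|m_\star\|^2\le\mathbb EV(X)\le\mathbb E\langle\nabla V(X),X\rangle=\operatorname{tr}(A_\star^{-2}A_\star^2)=d.
$$
The bound by $F_0$ follows from $V(x)\le\frac\kappa2\|x\|^2$. ∎

**Proof of Lemma 1.2.** For (a), Gaussian concentration gives $\mathbb P(\|\xi\|>\sqrt d+u+t)\le e^{-u^2/2}e^{-t^2/2}$ for $t\ge0$. Integrating against $2t\,dt$ gives $\mathbb E(\|\xi\|-\sqrt d-u)_+^2\le2e^{-u^2/2}$. Now evaluate $F$ at $(0,\sigma I)$.

For (b), note that $\frac12\|A\|_F^2-\log\det A\ge0$, so $F(m,A)\ge(\kappa-1)\mathbb E\,e_K(m+A\xi)$. With probability at least $\bar\Phi(u+1)$, we have $v^\top(m+A\xi)\ge\sigma(u+1)$. On that event, the distance to $K$ is at least $\sigma$. ∎

## Appendix B. Proofs for Section 2

### B.1 The upper bound

Put $t:=e^{-\delta}$, and let $R>0$ solve
$$
\kappa(2d+R^2+2)e^{-R^2/2}=\varepsilon.
$$
The left side decreases from a value above one to zero, so $R$ is well defined. Moreover, $R^2=O(\log(\kappa d/\varepsilon))$. Define
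$$
T:=\frac{F_0+1}{\bar\Phi(tR)},\qquad\mu(\theta):=\mathbb E\min\{f_\theta(\xi),T\},\qquad\hat E(\theta):=\frac1n\sum_{i=1}^nf_\theta(\xi_i).
$$
Since $1/\bar\Phi(r)=O((1+r)e^{r^2/2})$ for $r\ge0$, we have $T\le\kappa^{t^2}\operatorname{poly}(d,\log\kappa,1/\varepsilon)$.

We first show that the truncated energy controls the full energy after shrinkage.

**Lemma B.1.** *If $\theta\in D$ and $\mu(\theta)\le F_0+1$, then $\mathbb Ef_\theta(t\xi)\le\mu(\theta)+\varepsilon$.*

*Proof.* The set $K:=\{z:f_\theta(z)\le T\}$ is closed and convex, and Markov's inequality gives $\mathbb P(\xi\in K)\ge\Phi(tR)$. Thus $K$ contains the centered ball of radius $tR$, since otherwise it would lie in a half-space of smaller Gaussian measure.

By convexity, $t^{-1}K=K+(t^{-1}-1)K$, which contains the $(1-t)R$-neighborhood of $K$. Gaussian isoperimetry now gives $\mathbb P(t\xi\in K)\ge\Phi(R)$. This is the dilation inequality of Landau and Shepp [19]. In particular, $\mathcal B:=\{t\xi\notin K\}$ has probability at most $e^{-R^2/2}$.

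Outside $\mathcal B$, we have $f_\theta(t\xi)\le\min\{f_\theta(\xi),T\}$ because $f_\theta$ is convex and even. On $\mathcal B$, we use $f_\theta(t\xi)\le\frac\kappa2(2d+\|\xi\|^2)$. With $a=2d+2R^2$, the identity $\mathbb Ee^{\|\xi\|^2/4}=2^{d/2}$ gives
$$
\mathbb E[\|\xi\|^2\mathbf 1_{\mathcal B}]\le a\,\mathbb P(\mathcal B)+4\,\mathbb Ee^{(\|\xi\|^2-a)/4}\le(a+4)e^{-R^2/2}.
$$
Hence $\mathcal B$ contributes at most $\kappa(2d+R^2+2)e^{-R^2/2}=\varepsilon$. ∎

We next show that the sample controls the truncated energy. Set $\zeta:=\varepsilon/(4\kappa d)$ and $\varepsilon_1:=\varepsilon/(2F_0+4)$.

**Lemma B.2.** *For some $n=O(T\varepsilon_1^{-2}d^2\log(\kappa d/\varepsilon))$, the following holds with probability at least $1-2\zeta$. The function $\hat E$ is $(6\kappa d/\zeta)$-Lipschitz on $D$, and every $\theta\in D$ with $\hat E(\theta)\le F_0$ satisfies $\mu(\theta)\le\hat E(\theta)+\varepsilon$.*

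*Proof.* On $D$, the map $\theta\mapsto f_\theta(z)$ has Lipschitz constant at most $\kappa(\sqrt{2d}+\|z\|)^2$, whose Gaussian mean is at most $6\kappa d$. With probability at least $1-\zeta$, its sample mean is at most $6\kappa d/\zeta$. On this event, $\hat E$, $\mu$ and the empirical version $\hat\mu$ of $\mu$ are all $(6\kappa d/\zeta)$-Lipschitz.

The mean $\bar Y$ of $n$ independent copies of $Y\ge0$ satisfies $\mathbb P(\bar Y\le\mathbb EY-a)\le\exp(-na^2/(2\mathbb EY^2))$. Apply this to $Y=\min\{f_\theta(\xi),T\}$, for which $\mathbb EY^2\le T\mu(\theta)$, with $a=\varepsilon_1(\mu(\theta)+1)$. We obtain
$$
\mathbb P\bigl(\hat\mu(\theta)\le(1-\varepsilon_1)\mu(\theta)-\varepsilon_1\bigr)\le e^{-2n\varepsilon_1^2/T}.
$$
Take a net of $D$ with radius $\varepsilon_1\zeta/(12\kappa d)$ and log-cardinality $O(d^2\log(\kappa d/\varepsilon))$. For the stated $n$, a union bound excludes this deviation at every net point with probability at least $1-\zeta$. The Lipschitz bounds then give
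$$
(1-\varepsilon_1)\mu(\theta)\le\hat\mu(\theta)+2\varepsilon_1\le\hat E(\theta)+2\varepsilon_1\qquad\text{for all }\theta\in D.
$$
If $\hat E(\theta)\le F_0$, it follows that $\mu(\theta)\le\hat E(\theta)+2\varepsilon_1(F_0+2)=\hat E(\theta)+\varepsilon$. ∎

**Proof of Theorem 2.1.** Let $\mathcal G$ be the event of Lemma B.2. On $\mathcal G$, the ellipsoid method finds an $\varepsilon$-minimizer in $O(d^4\log(\kappa d/\varepsilon))$ steps. We always stop after this many steps and keep the best feasible point. Each step uses at most $2n$ queries, which gives the stated cost.

Let $q$ be the output, and suppose $\mathcal G$ holds. If $\hat F(\hat\theta)>F_0$, then $F(q)\le F_0<\hat F(\hat\theta)$ by Lemma 1.1. Otherwise $\hat E(\hat\theta)\le F_0$, because $\log\det\hat A\le0$. Lemmas B.1 and B.2 then give
$$
F(q)=\mathbb Ef_{\hat\theta}(t\xi)-\log\det\hat A+\delta d\le\hat F(\hat\theta)+\delta d+2\varepsilon.
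$$
Whether or not $\mathcal G$ holds, we have $F(q)\le2\kappa d+\delta d$ and $\hat F(\theta_\star)\ge0$. Consequently,
$$
F(q)\le\hat F(\theta_\star)+\delta d+3\varepsilon+2\kappa d\,\mathbf 1_{\mathcal G^c}.
$$
Take expectations, using $\mathbb E\hat F(\theta_\star)=F^\star$ and $\mathbb P(\mathcal G^c)\le2\zeta$. ∎

### B.2 The lower bound

**Proof of Theorem 2.2.** The upper bound is Theorem 2.1 with $\delta-1/d$ in place of $\delta$ and $\varepsilon=1/4$.

For the lower bound, fix a small $\eta\in(0,1)$ and set
$$
\sigma=\sqrt\eta,\qquad\sigma_0=\sigma e^{-\delta-3\eta},\qquad u=(1-\eta)\sqrt{2\log\kappa},\qquad\tau=1/\kappa.
$$
Let $B$ be the centered ball of radius $(1+\eta)\sigma\sqrt d$. For a uniform unit vector $v$, let $K_v:=B\cap\{x:v^\top x\le\sigma_0u\}$.

As in [22], convolve $e_B$ and $e_{K_v}$ with a smooth even density supported on the ball of radius $\tau$. Call the resulting potentials $\widetilde V_B$ and $\widetilde V_v$. For large $\kappa$, they are $C^\infty$ members of $\mathcal V_d(\kappa)$. Convexity and smoothness show that convolution increases $e_K$ by an amount in $[0,\tau^2/2]$. Each potential therefore increases by an amount in $[0,1]$.

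Let $\Pi_B$ be the projection onto $B$, and suppose $v^\top\Pi_Bx<\sigma_0u-\tau$. Then $\Pi_Bx'\in K_v$ whenever $\|x'-x\|\le\tau$, so $e_{K_v}(x')=e_B(x')$. Hence $\widetilde V_v=\widetilde V_B$ on the open set of such $x$. By the cap bound $\mathbb P(v_1\ge a)\le e^{-da^2/2}$, a fixed query lies outside this set with probability at most $\kappa^{-\vartheta+o(1)}$, where
$$
\vartheta:=\Bigl(\frac{1-\eta}{1+\eta}\Bigr)^2e^{-2\delta-6\eta}.
$$

Suppose an algorithm has accuracy $\delta d$ with at most $\kappa^{\vartheta-\eta}$ queries. Run it on $\widetilde V_B$, and let $(m,A)$ be its output. Since $d/\log\kappa\to\infty$, Lemma 1.2(a) gives $F^\star\le\eta d-d\log\sigma$ for this target. With probability at least $\eta/(\delta+\eta)$, the gap is at most $(\delta+\eta)d$. In that case,
$$
(\det A)^{1/d}\ge\sigma e^{-\delta-2\eta}.
$$

Fix a realization of the algorithm's randomness for which this holds. Its queries and output do not depend on $v$. We make three observations.

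1. By a union bound, the run on $\widetilde V_v$ is identical with probability $1-o(1)$.
2. Computing the volume of $\{x:\|Ax\|\le1\}$ in polar coordinates gives $\mathbb E\|Av\|^{-d}=1/\det A$. By Markov's inequality, $\|Av\|\ge\sigma_0$ with probability at least $1-e^{-\eta d}$.
3. We have $v^\top m\ge0$ with probability at least $1/2$.

When all three events occur, Lemma 1.2(b) shows that the output on $\widetilde V_v$ has objective at least
$$
\tfrac{\kappa-1}2\sigma_0^2\,\bar\Phi(u+1)=\kappa^{1-(1-\eta)^2-o(1)}\ge\kappa^\eta.
$$
The optimal value is at most $F_0=\kappa^{o(1)}$. Thus the expected gap, averaged over $v$, is $\Omega(\kappa^\eta)$. This contradicts accuracy $\delta d=\kappa^{o(1)}$. Letting $\eta\downarrow0$ completes the proof. ∎

## Appendix C. Proofs for Section 3

**Proof of Lemma 3.2.** We give a polynomial-time separation algorithm for $K_\varphi$, using the interpolation method of [12]. Points outside the unit ball are separated directly, so let $\|x\|\le1$.

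Set $a_{ij}:=\lfloor Q|x_{ij}|\rfloor$. Requiring a polynomial $P\in\mathbb F_Q[Y_1,Y_2]$ to vanish with multiplicity at least $a_{ij}$ at each $(i,j)$ imposes
$$
\sum_{i,j}\frac{a_{ij}(a_{ij}+1)}2\le\sum_{i,j}a_{ij}^2\le Q^2
$$
homogeneous linear conditions. There are more than $2Q^2$ monomials of total degree at most $2Q$. Gaussian elimination therefore finds a nonzero solution $P$ of total degree at most $2Q$.

Suppose $x$ violates the constraint of $g\in\mathcal P_\varphi$. The polynomial $P(Y,g(Y))$ has degree at most $2nQ$. Counted with multiplicity, it has at least
$$
\sum_ia_{i,g(i)}>3nQ-Q\ge2nQ
$$
zeros. It is therefore identically zero, and $Y_2-g(Y_1)$ divides $P$.

There are at most $2Q$ factors of this form, and they can be listed in time polynomial in $Q$ [23]. For each factor, we read off the coefficients, evaluate $\varphi$ to check membership in $\mathcal P_\varphi$, and check the constraint. This finds a violated constraint whenever one exists. The signs of $x$ on the graph of $g$ then give a separating hyperplane.

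The set $K_\varphi$ lies in the unit ball and contains the ball of radius $Q^{-1/2}$. The ellipsoid method [11] therefore minimizes $\|x-\cdot\|^2$ over $K_\varphi$ to any prescribed number of bits in polynomial time. By strong convexity, it also computes the projection $\Pi x$ to any prescribed number of bits. This gives $V_{K_\varphi}(x)$ and $\nabla V_{K_\varphi}(x)=x+(\kappa-1)(x-\Pi x)$, at the cost of $O(d)$ extra bits. ∎

## Appendix D. Proofs for Section 4

### D.1 Tractability for $\gamma\le1$

We use the following theorem of [7]. Let $\nu_{m,\Sigma}(s)\propto\exp(m^\top s+\frac12s^\top\Sigma s)$ on $\{\pm1\}^d$. If $0\preceq\Sigma\preceq(1-\zeta)I$, then for every $m$ the discrete-time Glauber dynamics for $\nu_{m,\Sigma}$ has spectral gap at least $\zeta/d$.

**Proof of Theorem 4.1(i).** Assume $\varepsilon\le1$, and write $\ell:=\log Z-\lambda$. Both $\ell$ and $\mathrm{KL}(q\|p)$ are convex in $(m,\Sigma)$. The KL term is coercive, so $\mathcal F$ has a minimizer $(m_\star,\Sigma_\star)$, with value $\mathcal F^\star$.

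Evaluating $\mathcal F$ at $(0,I/d)$ gives $\mathcal F^\star\le C:=4W^2$. Since $S^{-1}\succeq I$, this implies $\|m_\star-Sb\|^2\le2C$. Stationarity in $\Sigma$ gives
$$
\Sigma_\star^{-1}=S^{-1}+e^{\ell(m_\star,\Sigma_\star)}\,\mathbb E_{\nu_{m_\star,\Sigma_\star}}[ss^\top]\succeq I.
$$
For $0<\zeta\le\frac14$, define
$$
D':=\{(m,\Sigma):\|m-Sb\|^2\le2C,\ \zeta I\preceq\Sigma\preceq(1-\zeta)I\}.
$$
The point $(m_\star,(1-2\zeta)\Sigma_\star+\zeta I)$ lies in $D'$, and its gap is at most
$$
\tfrac12\zeta dW-\tfrac d2\log(1-2\zeta)+C(e^{\zeta d/2}-1).
$$
Choose $\zeta=\varepsilon/\operatorname{poly}(W)$ so that this is at most $\varepsilon/3$.

Let $\psi$ equal the exponential function up to $\log(C+1)$ and follow its tangent line afterwards. Set $\widetilde{\mathcal F}:=\mathrm{KL}(q\|p)+\psi(\ell)$. This function is convex and has gradient norm at most $\operatorname{poly}(W,1/\varepsilon)$ on $D'$. It satisfies $\widetilde{\mathcal F}\le\mathcal F$, with equality wherever $\widetilde{\mathcal F}\le C+1$.

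To estimate its gradient, use
$$
\nabla\ell=\mathbb E_{\nu_{m,\Sigma}}\bigl(s,\tfrac12ss^\top\bigr),\qquad \ell=-\lambda+\int_0^1\mathbb E_{\nu_{tm,t\Sigma}}\bigl[m^\top s+\tfrac12s^\top\Sigma s\bigr]\,dt.
$$
On $D'$, all these Ising laws have spectral gap at least $\zeta/d$ and smallest atom at least $e^{-\operatorname{poly}(W)}$. They can therefore be sampled in polynomial time with exponentially small error. The integrands are polynomially bounded, and $\psi'$ is $(C+1)$-Lipschitz. Monte Carlo, with $t$ drawn uniformly, thus estimates $\nabla\widetilde{\mathcal F}$ to any inverse-polynomial error. Its cost is polynomial, and logarithmic in the inverse failure probability.

Projected gradient descent with these estimates and iterate averaging returns, in polynomial time, a point of $D'$ with
$$
\widetilde{\mathcal F}\le\min_{D'}\widetilde{\mathcal F}+\varepsilon/3\le\mathcal F^\star+2\varepsilon/3\le C+1.
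$$
At this point $\mathcal F=\widetilde{\mathcal F}$. Since $\max_{D'}\mathcal F\le e^{\operatorname{poly}(W,1/\varepsilon)}$, we can make the failure event contribute at most $\varepsilon/3$ to the expected gap. ∎

### D.2 Construction of the hard posteriors

**Proof of Lemma 4.2.** Let $H$ be the $4\times4$ Hadamard matrix with rows
$$
(1,1,1,1),\quad(1,-1,1,-1),\quad(1,1,-1,-1),\quad(1,-1,-1,1).
$$
If the entries of $a\in\{\pm1\}^4$ have product $1$, then $a$ or $-a$ is a row of $H$, and $\|Ha\|_1=4$. Otherwise every entry of $Ha$ is $\pm2$, and $\|Ha\|_1=8$.

Give each vertex $i$ two signs $y_i,z_i$. Give each edge $e=(i,j)$ a vector $w_e\in\{\pm1\}^4$, and write $a_e=(y_i,z_i,y_j,z_j)$. For $\omega=(y,z,w)$, define
$$
h(\omega):=\sum_{e\in\mathcal E}w_e^\top Ha_e.
$$
There are $N=2n+4|\mathcal E|\le8n$ signs. The corresponding matrix $J$ has zero diagonal and absolute row sums at most $12$.

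After maximizing over $w_e$, the edge contributes $8$ if $y_iz_i\ne y_jz_j$ and $4$ otherwise. This proves the formula for $\max h$.

Now fix a maximum cut $x\in\{\pm1\}^n$. Draw $y$ uniformly and set $z_i=x_iy_i$. Let $w_e$ be the sign vector of $Ha_e$, with zero entries replaced by $y_i$. The resulting $\omega$ is always a maximizer.

Each coordinate of $\omega$ is an odd function of the signs $y$ at one vertex or at the two ends of one edge. It therefore has mean zero, and coordinates involving disjoint vertices are independent. Each coordinate shares a vertex with at most $4$ vertex coordinates and $20$ edge coordinates, counting itself. This gives the bound of $24$. ∎

**Proof of Proposition 4.3.** Fix a rational $\beta\in(1,\gamma)$. On $[-1,1]$, define
$$
\mathcal I(t):=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t),\qquad\phi(t):=\tfrac\beta2t^2-\mathcal I(t).
$$
The derivative $\phi'(t)=\beta t-\operatorname{artanh}t$ is strictly concave on $[0,1)$, is positive for small $t>0$, and tends to $-\infty$. Hence $\phi$ has nondegenerate maxima at two points $\pm t_*$, with $t_*\in(0,1)$ and value $\phi_*>0$. By compactness, there is $c_0>0$ such that
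$$
\phi(t)\le\phi_*-c_0(|t|-t_*)^2\qquad\text{for }|t|\le1.\tag{2}
$$

*The instance.* Choose a rational $\eta>0$ with
$$
\eta\le\min\Bigl\{\frac1{12},\ \frac{\gamma-\beta}{13},\ \frac{c_0t_*^2\rho_0}{720}\Bigr\},\qquad\text{and set }\Delta:=\frac{\eta t_*^2\rho_0}{10}.
$$
Then $36\eta^2/c_0\le\Delta/2$. Choose an integer $k\ge\beta/\phi_*$ with $\log(k+1)/k\le\Delta/2$.

Let $d=Nk$, split the coordinates into $N$ blocks of size $k$, and let $U:\mathbb R^d\to\mathbb R^N$ return the block averages. Define
$$
S:=\eta I+kU^\top(\beta I+\eta J)U.
$$
Since $kUU^\top=I$ and $\|J\|_{\rm op}\le12$, we have $\eta I\preceq S\preceq\gamma I$. For $s\in\{\pm1\}^d$ and $\mu=Us$,
$$
\tfrac12s^\top Ss=\tfrac12\eta d+k\bigl(\tfrac\beta2\|\mu\|^2+\eta h(\mu)\bigr).\tag{3}
$$
Define
$$
\Psi(a):=d\bigl(\tfrac\eta2+\phi_*\bigr)+4k\eta t_*^2(|\mathcal E|+a).
$$
Since $d\le8nk$, we have $\Psi(u+\rho_0n)\ge\Psi(u)+5\Delta d$. Take $b=0$ and an integer
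$$
\lambda\in[\Psi(u)+2\Delta d,\ \Psi(u)+3\Delta d].
$$
Computing such a $\lambda$ requires only fixed rational approximations of $t_*$ and $\phi_*$. The instance has $W=O(d)$.

*Proof of (a).* For $q=\mathcal N(0,\eta I)$, we have $Z=e^{\eta d/2}\le e^\lambda$. Thus $\mathcal F(q)\le1+\frac d2\log(\gamma/\eta)$.

Next, $\log\cosh t\le t^2/2$ and $\operatorname{tr}S=\eta d+\beta N$, so
$$
\mathbb E_p\log\Lambda\le\tfrac12\operatorname{tr}S-\lambda\le-2\Delta d.
$$
The function $\log\Lambda$ is $\sqrt d$-Lipschitz. Gaussian concentration gives $\mathbb P_p(\Lambda>e^{-\Delta d})\le e^{-\Delta^2d/(2\gamma)}$, and hence $\mathbb E_pe^{-\Lambda}=1-e^{-\Omega(d)}$.

*Proof of (b).* For uniform $s$, the vector $Us$ takes $(k+1)^N$ values, and each value $\mu$ has probability at most $\exp(-k\sum_i\mathcal I(\mu_i))$. By (3),
$$
\log Z(0,S)\le\tfrac12\eta d+N\log(k+1)+k\max_{\mu\in[-1,1]^N}\Bigl[\sum_i\phi(\mu_i)+\eta h(\mu)\Bigr].
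$$
Given $\mu$, let $\omega\in\{\pm1\}^N$ match its signs, and put $r=\mu-t_*\omega$. Then
$$
h(\mu)-t_*^2h(\omega)=\tfrac12r^\top J(\mu+t_*\omega)\le12\sqrt N\,\|r\|.
$$
By (2), the bracket is at most
$$
N\phi_*+\eta t_*^2h(\omega)+12\eta\sqrt N\|r\|-c_0\|r\|^2\le N\phi_*+\eta t_*^2h(\omega)+\frac{36\eta^2N}{c_0}.
$$
Lemma 4.2 and the choices of $\eta$ and $k$ give $\log Z(0,S)\le\Psi(\mathrm{MC})+\Delta d$. If $\mathrm{MC}\le u$, then $\mathcal F(p)=e^{-\lambda}Z(0,S)\le e^{-\Delta d}$.

*Proof of (c).* Draw $\omega$ from the distribution in Lemma 4.2. Given $\omega$, draw independent spins with mean $t_*\omega_i$ in block $i$. Let $\nu$ be the resulting law of $s$, and let $M:=\mathbb E_\nu ss^\top$.

The law $\nu$ has mean zero. By convexity of relative entropy, $\mathrm{KL}(\nu\|\mathrm{unif})\le d\,\mathcal I(t_*)$. Each row of $M$ has at most $24k$ nonzero entries, so $\|M\|_F^2\le24kd$.

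The blocks are conditionally independent and $J$ has zero diagonal. Hence $\mathbb E_\nu h(Us)=4t_*^2(|\mathcal E|+\mathrm{MC})$, while Jensen's inequality gives $\mathbb E_\nu\|Us\|^2\ge Nt_*^2$. By (3),
$$
\tfrac12\langle S,M\rangle-\mathrm{KL}(\nu\|\mathrm{unif})\ge\Psi(\mathrm{MC})\ge\lambda+2\Delta d.
$$
The Gibbs variational inequality, applied with $\nu$, now gives
$$
\log Z(m,\Sigma)-\lambda\ge2\Delta d-\tfrac12\langle S-\Sigma,M\rangle\qquad\text{for every }(m,\Sigma).\tag{4}
$$

Let $\Gamma=S^{-1/2}\Sigma S^{-1/2}$. The Gaussian KL formula and the inequality $a-1-\log a\ge\frac12(1-a)_+^2$ give $\|(I-\Gamma)_+\|_F^2\le4\,\mathrm{KL}(q\|p)$. Since $M\succeq0$,
$$
\tfrac12\langle S-\Sigma,M\rangle\le\tfrac12\|(I-\Gamma)_+\|_F\,\|S^{1/2}MS^{1/2}\|_F\le\gamma\sqrt{24kd\,\mathrm{KL}(q\|p)}.
$$
Set $c_1:=\Delta^2/(24k\gamma^2)$. If $\mathrm{KL}(q\|p)\le c_1d$, the right side is at most $\Delta d$. Then (4) gives $\mathcal F(q)\ge e^{-\lambda}Z(m,\Sigma)\ge e^{\Delta d}$. ∎
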